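\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Clustering Incomplete Data by Comparing Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A record with $k$ missing features can be viewed as a $k$-dimensional affine
subspace, or flat, in $\R^d$. Daltrophe, Dolev and Lotker stated that random
flats arising from disjoint unit balls can be clustered in polynomial time once
$d$ is large.

We give a short proof of this theorem. The distance between two flats is the
length of a random projection of one vector, and is therefore concentrated. As a
result, each flat can recognize its own cluster by comparing distances. The proof
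covers every $k\le d/2$ and every placement of the balls, and it recovers all the
clusters of $n$ flats with probability $1-\epsilon$ when
$d\ge C\log(n/\epsilon)$.
\end{abstract}

\section{Introduction}

Large data sets are seldom complete. When some features of a record are unknown,
its possible completions form a flat, and clustering the records becomes a
geometric question about flats~\cite{GLS}. In the worst case this question is
hard even to approximate~\cite{LS}.

Daltrophe, Dolev and Lotker~\cite{DDL} proposed a random model, in which each
cluster consists of flats that meet an unknown unit ball. Their main theorem says
that in high dimension the clusters can be found in polynomial time from
pair-wise projections and distances. Their argument uses two lemmas and ten
propositions. It studies the mean distance between two flats and the location of
their midpoint, and then passes the midpoints to a density-based clustering
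routine. We know of no other proof.

\subsection*{Our contributions.}
We derive the theorem from one formula, for the distance between a fixed flat and
a random one. Midpoints, mean distance integrals and the clustering routine are
not needed, and the only outside facts we use are textbook Gaussian tail bounds.
Separable data sets are defined in Section~\ref{sec:pre}.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$0<\epsilon<1$, and let $\mathbf P$ be a separable data set of $n\ge2$ flats of
dimension $k$ in $\R^d$, where $1\le k\le\lfloor d/2\rfloor$. If
$d\ge C\log(n/\epsilon)$, then with probability at least $1-\epsilon$,
Algorithm~\ref{alg} partitions $\mathbf P$ exactly according to its balls. The
algorithm is based on projections and distances between pairs of flats, and takes
$O(n^3d^3)$ arithmetic operations.
\end{thm}

\noindent\textit{Remarks:}
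\begin{itemize}
\item Unless $k$ is within $O(\log(n/\epsilon))$ of $d/2$, the algorithm just
joins each flat to its nearest neighbors. At $k=d/2$ any two input flats meet, so
their distance is useless. Near this value we first cut one of the two flats by a
few equations of a third. A single computation handles both cases.
\item The statement in~\cite{DDL} starts from $n$ flats and then takes $d$ large.
Our bound makes the dependence on $n$ explicit. Some dependence is unavoidable,
as shown in Section~\ref{sec:diss}.
\item For Gaussian data the balls may even overlap.
\end{itemize}

Section~\ref{sec:pre} fixes the notation and the model. The proof is in
Section~\ref{sec:flats}, and the pseudocode and running time are in
Section~\ref{sec:algo}. Section~\ref{sec:overlap} treats overlapping balls.
Section~\ref{sec:diss} examines the hypotheses and the related work.

\section{Preliminaries}\label{sec:pre}

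\subsection*{General notation.}
We write $\dist(X,Y)=\inf\{\|x-y\|:x\in X,\ y\in Y\}$, and $\Pi_M$ for the
orthogonal projection onto a linear subspace $M$. The codimension of the input
flats is $q=d-k\ge d/2$.

\subsection*{Flats.}
A flat is a set $x+U$ with $U$ a linear subspace; its \emph{normal space} is
$U^\perp$. The differences between points of $y+V$ and points of $x+U$ form the
flat $y-x+(U+V)$. Hence
\begin{equation}\label{eq:dist}
\dist(x+U,\,y+V)=\|\Pi_{(U+V)^\perp}(y-x)\|.
\end{equation}
A random subspace of given dimension is \emph{uniform} in a Euclidean space if
its law is invariant under the orthogonal maps of that space. It is then almost
surely in general position with any fixed subspace.

\subsection*{Probabilistic definitions.}
We use a tolerance $0<\eta\le10^{-3}$ and an integer $h$ with $1\le h\le\eta d$.
The notation $A\approx B$ means $(1-\eta)B\le A\le(1+\eta)B$. An event holds
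\emph{with high probability} (w.h.p.) if it fails with probability at most
$Ke^{-\eta^2h/K}$ for an absolute constant $K$. A bounded number of such events
hold together w.h.p.

We need the following standard bounds. For $0<\theta<1$ and $t>0$
(see~\cite[Chapter~2]{W}),
\begin{equation}\label{eq:tails}
\Pr(|\chi^2_a-a|>\theta a)\le2e^{-\theta^2a/8},\qquad
\Pr(|N(0,1)|>t)\le2e^{-t^2/2}.
\end{equation}
If $G$ is an $a\times b$ matrix of independent $N(0,1)$ entries and $a\ge b$,
then with probability at least $1-2e^{-t^2/2}$ (see~\cite[Theorem~II.13]{DS}),
\begin{equation}\label{eq:sv}
\sqrt a-\sqrt b-t\le\|Gx\|\le\sqrt a+\sqrt b+t
\quad\text{for all unit vectors }x.
\end{equation}

\subsection*{Model assumptions.}
A set $\mathbf P$ of $n$ independent random $k$-flats is \emph{separable} if:
\begin{itemize}
\item It consists of $m$ groups of $n/m$ flats, and the flats of group $i$ meet
the unit ball with center $c_i$. The algorithm is given $m$, but neither the
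groups nor the centers.
\item The balls do not overlap: $\|c_i-c_j\|\ge\Delta\ge2$ for $i\ne j$.
\item The law of each flat of group $i$ is invariant under the isometries that
fix $c_i$.
\end{itemize}
The last condition is all that we use of the normally distributed locations and
directions of~\cite{DDL}. It holds in the \emph{Gaussian model}, where the flat
is $\{At+a:t\in\R^k\}$, with independent $A_{jl}\sim N(0,\sigma^2)$ and
$a\sim N(c_i,\tau^2I)$, conditioned on meeting its ball. It also holds if one
conditions on $a$ lying in the ball. (Section~\ref{sec:diss} explains why the
entries of $A$ are centered.)

For a flat $Q$ whose group has center $c$, put $r_Q=\dist(c,Q)\le1$. By
invariance,
\begin{equation}\label{eq:form}
Q=c+w+V,
\end{equation}
where $V$ is a uniform $k$-dimensional subspace and, given $V$ and $r_Q$, the
vector $w$ is uniform on the sphere of radius $r_Q$ in $V^\perp$.

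\section{$k$-flats Clustering}\label{sec:flats}

Given a flat $P$, we wish to decide which of two other flats $Q$ and $R$ belongs
with it. By~\eqref{eq:dist}, the distance between two input flats is measured in
$d-2k$ dimensions. If $d-2k\ge h$, this is enough to compare $\dist(P,Q)$ with
$\dist(P,R)$. Otherwise we gain $h$ more dimensions by cutting $P$.

To treat the two cases together, we attach to every $R\in\mathbf P$ a flat
$R'\supseteq R$:
\begin{itemize}
\item If $d-2k\ge h$, let $R'=\R^d$ and $s=q$.
\item If $d-2k<h$, keep only $h$ random equations of $R$, and let $s=q+h$. That
is, $R'=R+N^\perp$, where $N$ is a uniform $h$-dimensional subspace of the normal
space of $R$, drawn independently for each $R$.
\end{itemize}
In the second case $k\ge0.49d\ge h$, and $N$ is unconditionally uniform in
$\R^d$. Thus in both cases, for $P\neq R$, the set $P\cap R'$ is almost surely a
flat of codimension $s$, and
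\begin{equation}\label{eq:s}
s\ge k+h,\qquad 1\le s/q\le1+2\eta.
\end{equation}
In the terminology of~\cite{DDL}, $P\cap R'$ is the projection of $R'$ on $P$. We
say that \emph{$Q$ beats $R$ at $P$} if
\[
\dist(P\cap R',Q)<\dist(P\cap Q',R).
\]
In the first case this reads $\dist(P,Q)<\dist(P,R)$. We will show that the
members of the group of $P$ beat all other flats. Two routine facts about random
subspaces, Propositions~\ref{pro:proj} and~\ref{pro:lift}, are proved at the end
of the section.

We begin with the distance formula.

\begin{lem}\label{lem:formula}
Let $X$ be a fixed flat of codimension $\ell\ge k+h$, and let $Q\in\mathbf P$
belong to the group with center $c$. Then w.h.p.
\[
\frac{\ell}{\ell-k}\dist(X,Q)^2\approx\dist(c,X)^2+\frac{\ell}{q}\,r_Q^2 .
\]
\end{lem}

\begin{proof}
Write $X=x+U$ with $x$ nearest to $c$, so that $c-x\in U^\perp$. Write $Q$ as
in~\eqref{eq:form}, and put $M=(U+V)^\perp$ and $z=\Pi_M(c-x)$.
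By~\eqref{eq:dist},
\[
\dist(X,Q)=\|z+\Pi_Mw\|.
\]
The orthogonal maps that fix $U$ pointwise preserve the law of $V$, so $M$ is a
uniform $(\ell-k)$-dimensional subspace of $U^\perp$. By
Proposition~\ref{pro:proj}, w.h.p.\ $\|z\|^2$ is within a factor $1\pm\eta/3$ of
$\frac{\ell-k}{\ell}\dist(c,X)^2$. Now condition on $V$ and $r_Q$, which fixes
$z$ and $M\subseteq V^\perp$. By the same proposition, w.h.p.\
$\|z+\Pi_Mw\|^2$ is within a factor $1\pm\eta/3$ of
$\|z\|^2+\frac{\ell-k}{q}r_Q^2$. The two estimates give the lemma.
\end{proof}

Next we check that cutting $P$ barely changes its distance from its own center.

\begin{lem}\label{lem:cut}
Let $P$ and $R$ belong to different groups, with centers $c$ and $c'$, and let
$D=\|c-c'\|$. Then w.h.p.\ $\dist(c,P\cap R')^2\le r_P^2+9\eta(D+2)^2$.
\end{lem}

\begin{proof}
This is trivial if $R'=\R^d$, so let $R'=R+N^\perp$. Write $P=y+U$ with $y$
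nearest to $c$, and let $x$ be the point of $R$ nearest to $y$. The vector $x-y$
is normal to $R$ and has length at most $D+2$. Put $v=\Pi_N(x-y)$.
Proposition~\ref{pro:proj}, applied given $P$ and $R$, shows that w.h.p.
\[
\|v\|^2\le(1+\eta)\tfrac hq(D+2)^2\le\tfrac94\eta(D+2)^2.
\]
Since $N$ is uniform in $\R^d$ and independent of $U$,
Proposition~\ref{pro:lift} gives w.h.p.\ a vector $u\in U$ with $\Pi_Nu=v$ and
$\|u\|\le2\|v\|$. Then $\Pi_N(y+u-x)=0$, so $y+u\in P\cap R'$. Finally,
$y-c\perp U$ gives $\|y+u-c\|^2=r_P^2+\|u\|^2$.
\end{proof}

\begin{lem}\label{lem:compare}
Let $P\ne Q$ belong to the group with center $c$, let $R$ belong to another group
with center $c'$, and let $D=\|c-c'\|$. Then w.h.p.
\begin{equation}\label{eq:gap}
\frac{s}{s-k}\Big(\dist(P\cap Q',R)^2-\dist(P\cap R',Q)^2\Big)
\ge\frac{D^2}{2}+r_R^2-r_Q^2-12\eta(D+2)^2 .
\end{equation}
\end{lem}

\begin{proof}
Put $L=(D+2)^2\ge D^2+4$. The flat $P\cap R'$ is independent of $Q$, so
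Lemmas~\ref{lem:formula} and~\ref{lem:cut} and~\eqref{eq:s} give, w.h.p.,
\begin{align*}
\frac{s}{s-k}\dist(P\cap R',Q)^2
&\le(1+\eta)\big(r_P^2+9\eta L+(1+2\eta)r_Q^2\big)\\
&\le r_P^2+r_Q^2+11\eta L .
\end{align*}
Lemma~\ref{lem:formula} for the point $X=\{c'\}$ and the flat $P$ gives w.h.p.\
$\dist(c',P)^2\approx\frac qdD^2+r_P^2$, and $q/d\ge1/2$. The flat $P\cap Q'$ is
contained in $P$ and independent of $R$. Hence a third use of
Lemma~\ref{lem:formula} gives, w.h.p.,
\begin{align*}
\frac{s}{s-k}\dist(P\cap Q',R)^2
&\ge(1-\eta)\big(\dist(c',P)^2+r_R^2\big)\\
&\ge(1-\eta)^2\big(D^2/2+r_P^2+r_R^2\big)\\
&\ge D^2/2+r_P^2+r_R^2-\eta L .
\end{align*}
Subtract the first bound from the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=10^{-3}$ and $h=\lceil K\eta^{-2}\ln(Kn^3/\epsilon)\rceil$, with $K$
the constant of Lemma~\ref{lem:compare}. The requirement $h\le\eta d$ holds when
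$C$ is large enough. By a union bound, \eqref{eq:gap} holds for all the triples
in that lemma with probability at least $1-\epsilon$.

Since $D\ge2$, we have $r_Q^2\le D^2/4$ and $(D+2)^2\le4D^2$. The right side
of~\eqref{eq:gap} is therefore at least $(1/4-48\eta)D^2>0$. So at any $P$, every
other member of its group beats all the $n-n/m$ outsiders. An outsider can then
beat only other outsiders, and there are fewer than $n-n/m$ of those. The group
of $P$ thus consists of $P$ and the flats with at least $n-n/m$ wins at $P$. This
is the output of Algorithm~\ref{alg}, whose operations are counted in
Section~\ref{sec:algo}.
\end{proof}

It remains to prove the two facts about random subspaces. For $z=0$, the first is
the usual estimate behind the Johnson--Lindenstrauss lemma~\cite{JL,DG}.

\begin{proposition}\label{pro:proj}
Let $M\subseteq E$ be Euclidean spaces of dimensions $\nu\ge h$ and $a$. Let
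$z\in M$, and let $w$ be uniform on the sphere of radius $r$ in $E$. Then w.h.p.\
$\|z+\Pi_Mw\|^2$ is within a factor $1\pm\eta/3$ of $\|z\|^2+\frac\nu ar^2$. For
$z=0$, the same holds when $w$ is fixed and $M$ is uniform in $E$.
\end{proposition}

\begin{proof}
Write $w=rg/\|g\|$ with $g$ standard Gaussian in $E$. Put $\theta=\eta/15$ and
$b=r\sqrt{\nu/a}$. By~\eqref{eq:tails}, w.h.p.\ both $\|g\|^2/a$ and
$\|\Pi_Mg\|^2/\nu$ lie in $[1-\theta,1+\theta]$, and
$|\langle z,g\rangle|\le\theta\sqrt\nu\,\|z\|$. Then
\[
\big|\|\Pi_Mw\|^2-b^2\big|\le3\theta b^2,\qquad
2|\langle z,\Pi_Mw\rangle|\le4\theta b\|z\|\le2\theta(\|z\|^2+b^2).
\]
Expanding the square proves the first claim. The second follows because
$\|\Pi_Mw\|$ has the same law whether a random orthogonal map is applied to $w$
or to $M$.
\end{proof}

\begin{proposition}\label{pro:lift}
Let $U\subseteq\R^d$ be a fixed subspace of dimension $k\ge0.49d$, and let $N$ be
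a uniform $h$-dimensional subspace. Then w.h.p.\ every $v\in N$ equals $\Pi_Nu$
for some $u\in U$ with $\|u\|\le2\|v\|$.
\end{proposition}

\begin{proof}
Realize $N$ as the range of a $d\times h$ Gaussian matrix $G$. In an orthonormal
basis of $U$, the matrix $\Pi_UG$ is a $k\times h$ Gaussian matrix.
By~\eqref{eq:sv} with $t=\sqrt h$, w.h.p.\ all nonzero $v\in N$ satisfy
\[
\frac{\|\Pi_Uv\|}{\|v\|}\ge\frac{\sqrt k-2\sqrt h}{\sqrt d+2\sqrt h}
\ge\frac{0.7-0.07}{1.07}>\frac12 .
\]
So the $h$ singular values of $\Pi_U:N\to U$ exceed $1/2$. Its adjoint
$\Pi_N:U\to N$ therefore has a right inverse of norm at most $2$.
\end{proof}

\section{Algorithm}\label{sec:algo}

Algorithm~\ref{alg} lists the steps, with $h$ as in the proof of
Theorem~\ref{thm:main}.

\begin{algorithm}[ht]
\caption{Clustering flats by comparing distances}\label{alg}
\begin{algorithmic}[1]
\Require the flats $\mathbf P$, the number $m$ of groups, and $\epsilon$
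\Ensure the groups
\State form $R'$ for every $R\in\mathbf P$
\For{each $P\in\mathbf P$}
  \State $\mathcal C_P\gets\{P\}$
  \For{each $Q\in\mathbf P\setminus\{P\}$}
    \State $W\gets\#\{R\in\mathbf P\setminus\{P,Q\}:
            \dist(P\cap R',Q)<\dist(P\cap Q',R)\}$
    \State \textbf{if} $W\ge n-n/m$ \textbf{then} add $Q$ to $\mathcal C_P$
  \EndFor
\EndFor
\State \Return the distinct sets $\mathcal C_P$
\end{algorithmic}
\end{algorithm}

To draw $N$, project $h$ independent standard Gaussian vectors onto the normal
space of $R$ and take their span. Each intersection is the solution set of a
linear system, and each distance is given by~\eqref{eq:dist}. There are $O(n^3)$
such computations, each with $O(d^3)$ arithmetic operations. This completes the
proof of Theorem~\ref{thm:main}.

\section{Clustering with overlapping balls}\label{sec:overlap}

Disjointness was needed only to dominate the term $r_Q^2-r_R^2$
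in~\eqref{eq:gap} and to fix $\eta$. For Gaussian data that term is small by
itself.

\begin{proposition}
In the Gaussian model, Theorem~\ref{thm:main} holds for every $\Delta>0$, with
$C$ depending only on $\Delta$.
\end{proposition}

\begin{proof}
All the $r_Q$ have the density $f(r)\propto r^{q-1}e^{-r^2/(2\tau^2)}$ on
$(0,1]$, where $(\ln f)''\le-(q-1)$. Let $r_0$ maximize $f$. Moving any point a
further $\eta$ away from $r_0$ multiplies $f$ by at most $e^{-(q-1)\eta^2/2}$.
Integrating gives $\Pr(|r_Q-r_0|>\eta)\le e^{-(q-1)\eta^2/2}$. So w.h.p.\
$r_Q^2-r_R^2\le4\eta$, and the right side of~\eqref{eq:gap} is at least
$D^2/2-13\eta(D+2)^2$. This is positive for all $D\ge\Delta$ if we choose
$\eta=\min\{10^{-3},\,\Delta^2/(27(\Delta+2)^2)\}$. The union bound and the
counting of wins are as before.
\end{proof}

\section{Discussion}\label{sec:diss}

The model, the theorem and the idea of using distances between pairs of flats are
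due to Daltrophe, Dolev and Lotker~\cite{DDL}. Their procedure keeps the pairs at
distance at most $2$. For $d-2k\ge h$, two uses of Lemma~\ref{lem:formula} show
that w.h.p., up to a factor $(1\pm\eta)^2$,
\[
\dist(P,R)^2=(d-2k)\Big(\frac{D^2}{d}+\frac{r_P^2+r_R^2}{q}\Big).
\]
A fixed threshold thus stops separating the groups as $k/d$ approaches $1/2$,
which is why we compare distances. This formula replaces the lower bound
$2(\Delta-\epsilon)$ of~\cite[Lemma~2]{DDL}. That bound cannot hold as written
for $D=\Delta>2$ and small $\epsilon$, since $\dist(P,R)\le D+2$ always.

The required dimension has to depend on $n$, even if we ask only that each output
group meet one of the balls. Fix $d\ge2$, take the Gaussian model with $k=1$, and
draw a large square. Let a fair coin choose one of the two pairs of opposite
vertices as centers, and give two lines from each center, in random order. Under
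both outcomes, the quadruples of lines close to the four sides have positive
density. For such a quadruple no partition is valid under both outcomes. Hence
every algorithm fails with probability at least some $\theta>0$. Now take $T$
independent copies, so far apart that with probability $0.99$ no line meets a
ball of another copy. Every algorithm succeeds with probability at most
$(1-\theta)^T+0.01$, which is small for large $n=4T$.

The coefficients in~\cite{DDL} are written as $N(\mu,\sigma)$, while the argument
there uses rotational symmetry (see its Proposition~4). We have accordingly
centered the entries of $A$, and without this the theorem is false. Indeed,
suppose that they have mean $\mu\ne0$, and let $e=(1,\dots,1)/\sqrt d$. Averaging
the columns of $A$ shows that their span $V$ satisfies
$\operatorname E\dist(e,V)^2\le\sigma^2/(\mu^2k)$. Take $n=4$, $m=2$,
$c_2-c_1=\Delta e$, $k=d/3$ and $\tau^2=1/d$. A flat then meets its ball with
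probability tending to $1$, so the conditioning is negligible. Without it, the
Kullback--Leibler divergence between the two laws of a flat is
\[
\frac{\Delta^2}{2\tau^2}\operatorname E\dist(e,V)^2
\le\frac{3\Delta^2\sigma^2}{2\mu^2}.
\]
This stays bounded as $d\to\infty$, so an exchange of two flats between the
groups cannot be detected with error tending to $0$. On the other hand, if $2k<d$
and the projections of the centers on $e^\perp$ are at least $2$ apart,
Theorem~\ref{thm:main} applies to the projected flats for every $\mu$.

Our tools are classical. Concentration of random projections goes back to Johnson
and Lindenstrauss~\cite{JL}, and our proof of Proposition~\ref{pro:proj} uses the
same Gaussian representation as Dasgupta and Gupta~\cite{DG}. Clustering by
concentrated pair-wise distances is a standard method for mixtures of Gaussian
points~\cite{DSch,AK}. Dare, Kiderlen and Th\"ale~\cite{DKT} found the exact law
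of the distance from the origin to the intersection of a random linear subspace
with a random flat that meets the unit ball. Its mean is infinite when the
intersection is a point. Lemma~\ref{lem:cut} concerns a related quantity, and
avoids such heavy tails by keeping only a few equations of $R$. We have not seen
this cut used for clustering before.

The representation of incomplete records by flats was introduced by Gao, Langberg
and Schulman~\cite{GLS}. For worst-case axis-parallel flats, approximation
schemes were given by Lee and Schulman~\cite{LS} for the center objective, and by
Eiben et al.~\cite{E} and Cho and Oh~\cite{CO} for the means objective. Their
running times are exponential in $k$ and $m$. Even~\cite{Even} studies
statistical and computational thresholds for Gaussian mixtures with missing data.
None of these results is used here.

\section{Conclusion}

The clustering theorem for random flats follows from three applications of one
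distance formula and a count of wins. The argument holds for all $k\le d/2$ and
for any disjoint balls, in dimension logarithmic in $n/\epsilon$. We have not
tried to optimize the constant $C$, and the value given by our proof is large.
Finding its true size would show how far the method reaches in moderate
dimensions.

\begin{thebibliography}{99}

\bibitem{AK} S.~Arora and R.~Kannan. Learning mixtures of arbitrary Gaussians.
In \emph{Proc.\ STOC}, 2001.

\bibitem{CO} K.~Cho and E.~Oh. Linear-time approximation scheme for $k$-means
clustering of affine subspaces. arXiv:2106.14176, 2021.

\bibitem{DDL} H.~Daltrophe, S.~Dolev and Z.~Lotker. Mending missing information
in big-data. arXiv:1405.2512, 2014.

\bibitem{DKT} E.~Dare, M.~Kiderlen and C.~Th\"ale. A Blaschke--Petkantschin
formula for linear and affine subspaces with application to intersection
probabilities. arXiv:2404.14253, 2024.

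\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of
Johnson and Lindenstrauss. \emph{Random Structures \& Algorithms}, 22:60--65,
2003.

\bibitem{DSch} S.~Dasgupta and L.~J. Schulman. A two-round variant of EM for
Gaussian mixtures. In \emph{Proc.\ UAI}, 2000.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random
matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces},
vol.~I, pages 317--366. North-Holland, 2001.

\bibitem{E} E.~Eiben, F.~V. Fomin, P.~A. Golovach, W.~Lochet, F.~Panolan and
K.~Simonov. EPTAS for $k$-means clustering of affine subspaces. In
\emph{Proc.\ SODA}, 2021.

\bibitem{Even} B.~Even. Clustering Gaussian mixtures with missing data:
computational and statistical thresholds. arXiv:2612.03565, 2026.

\bibitem{GLS} J.~Gao, M.~Langberg and L.~J. Schulman. Analysis of incomplete data
and an intrinsic-dimension Helly theorem. \emph{Discrete \& Computational
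Geometry}, 40:537--560, 2008.

\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings
into a Hilbert space. \emph{Contemporary Mathematics}, 26:189--206, 1984.

\bibitem{LS} E.~Lee and L.~J. Schulman. Clustering affine subspaces: hardness and
algorithms. In \emph{Proc.\ SODA}, 2013.

\bibitem{W} M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic
Viewpoint}. Cambridge University Press, 2019.

\end{thebibliography}
\end{document}
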